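\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\crefname{assumption}{assumption}{assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}
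\DeclareMathOperator{\conv}{conv}

\title{Probe, Then Hold: A Dimension-Free Prophet Inequality for Costly MILP Re-solving with Gaussian Forecast Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the objective of a Mixed-Integer Linear Program (MILP) keeps moving, an operator must either pay $C$ for a new solve or live with a stale solution. Recent work learns re-solving policies from data, with no bound on their distance from the optimal policy. Such a bound faces three obstacles: 1) measuring staleness takes another solve; 2) there are exponentially many solutions; 3) rare moves of the objective can dominate the loss. We overcome them in the following model. The $T$ steps form $N$ periods, separated by change points that are chosen independently of the data and announced when they occur. Within a period, the forecast of the objective is a martingale whose increments are Gaussian, or lie in convex order between two known proportional Gaussians. The Gaussian width of the feasible set under one increment is at most $C$. We give a policy, Probe-and-Hold, that sees the MILP only through an exact solver and pays for every call. For every compact feasible set in every dimension, its expected excess loss is at most a constant times that of a prophet who knows all future forecasts and pays only for switching, plus $\cO(CN\log^3T)$. The same bound follows against the optimal policy. We also give a formula for the optimal excess loss, up to a constant factor and such an additive term. An additive $\Omega(C\log T)$ is unavoidable, and if only the covariance of the increments is controlled, the best ratio can be $\Omega(T^{1/4})$.
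\end{abstract}

\section{Introduction}\label{sec:intro}
A dispatcher receives new travel times every few seconds, and a planner receives new prices every minute. Both rely on an integer program that is too expensive to solve at that pace. \citet{ai2025} model this situation by charging $C$ for each solve and adding the suboptimality of the solutions that are used. They ask for the policy $\pi^*$ that minimizes the total, and they train a neural policy for the task. Their theory bounds how often $\pi^*$ re-solves. It leaves open how much $\pi^*$ loses, and whether any implementable policy comes close to it.

There is reason to doubt that one does. The policy $\pi^*$ is an arbitrary function of the constraints and the data, so it can tell for free when its solution has gone stale. An operator with a black-box solver finds this out by solving, which is the very expense to be avoided. Between two solves the operator is blind, and any of exponentially many unseen solutions may overtake the current one by a wide margin.

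We show that, when forecasts are revised by Gaussian-like increments, this blindness costs only a constant factor and polylogarithmically many solves per change point. Ignorance of the future costs no more. Our policy spends some of its solves on \emph{probes}, which are simulated future objectives with exaggerated noise. If the current solution survives the probes, the policy holds it without further checks. Otherwise it halves the planned holding time and probes again, more carefully the worse the failure was.

\paragraph{Our Contributions.}
The positive results assume announced change points, martingale forecasts with Gaussian-like increments, and a re-solving cost that covers one step of staleness (\Cref{ass:gauss,ass:width}). They need no curvature, margin or decay rate for the MILP.

First, we prove a prophet inequality (\Cref{thm:main}). Up to $\cO(\log^3T)$ solves per period, Probe-and-Hold is within a constant factor of the best schedule in hindsight, and hence of $\pi^*$. The guarantee holds for each MILP separately, and the constant does not depend on the MILP, the dimension, the horizon or $C$. With one more logarithm, it covers the piecewise-stationary model of \citet{ai2025} with Gaussian noise and a Gaussian prior (\Cref{cor:noisy}).

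Second, we determine the value of the problem (\Cref{thm:value}). Let $h_t$ be the holding time at which the expected staleness of a fresh solution, multiplied by that time, reaches $C$. The optimal excess loss is of order $\sum_t\E[C/h_t]$, up to a polylogarithmic number of solves per period.

Third, we prove two lower bounds for black-box policies (\Cref{thm:lower}). A logarithmic additive term is necessary. The Gaussian comparison cannot be weakened to a condition on covariances, even for independent, symmetric and bounded increments.

\subsection{Related Works}
Three bodies of work are closest to ours.

\paragraph{Re-solving scheduling.}
We take the loss and the black-box view of the solver from \citet{ai2025}. They bound the number and spacing of optimal re-solves under an assumed power-law decay of the optimization loss, and evaluate their learned policy empirically. \citet{mahadevan2024} and \citet{regol2025} study when to retrain a predictive model. We know of no earlier approximation guarantee for the optimal re-solving policy. We do not study the detection of change points; see \citet{gafni2026} for its statistical cost in a tracking problem.

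\paragraph{Switching costs and oracle calls.}
With adversarial losses and free computation, re-solving is a uniform metrical task system. The best randomized competitive ratio for such systems grows logarithmically in the number of states \citep{borodin1992}, which here can be exponential in the dimension. Additive regret bounds with switching costs are due to \citet{kalai2005}, \citet{altschuler2018} and \citet{daniely2019}. Recently \citet{mhaisen2026} obtained dynamic regret $\widetilde\cO(\sqrt{(S+1)T})$ against $S$ switches for convex losses. \citet{aggarwal2026} and \citet{weibel2026} determine worst-case tradeoffs between regret and linear optimization calls. Our lower bounds, like that of the latter paper, use a ball as a decoy. These regret bounds allow adversarial data, but are polynomial in $T$. We assume stochastic dynamics and obtain a constant ratio with a polylogarithmic remainder. \citet{bhuyan2024} also study martingale targets, with quadratic hitting and movement costs.

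\paragraph{Event-triggered and self-triggered control.}
For scalar Brownian motion with quadratic loss, continuous monitoring improves on periodic sampling by a factor of three \citep{astrom2002}; see \citet{rabi2012} for finite budgets. Self-triggered controllers fix the next sampling time at the current one \citep{anta2010}, and \citet{fazlyab2016} apply this idea to time-varying strongly convex programs. Our policy is self-triggered, but its loss function is unknown, nonsmooth and of arbitrary dimension. The comparison with a prophet goes back to \citet{krengel1977}. Our main tool is the Gaussian dilation inequality of \citet{landau1970}.

\section{Preliminaries}\label{sec:prelim}
Let $X\subset\RR^d$ be nonempty and compact, for example the feasible set of a bounded MILP. For any objective $q\in\RR^d$, the solver returns a minimizer $x(q)$ of $q^\top x$ over $X$, measurably in $q$, at cost $C>0$. Write
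\[
f(q)=\min_{x\in X}q^\top x,\qquad g_x(q)=q^\top x-f(q).
\]
The gap $g_x$ is nonnegative, convex and Lipschitz. At each time $t\in[T]$, where $T\ge2$, a policy may call the solver any number of times and then uses some $x_t\in X$. With true objectives $c_t$, assumed integrable, its cumulative loss is
\[
CL(\pi)=\underbrace{\sum_{t=1}^Tg_{x_t}(c_t)}_{\text{Optimization Loss}}+\underbrace{\vphantom{\sum_{t=1}^T}C\cdot\#\{\text{solver calls}\}}_{\text{Re-solving Cost}}.
\]

Let $\cF_t$ be the information about the environment available when $x_t$ is chosen. The policy's own randomness is independent of the environment. The policy knows the \emph{forecast} $m_t=\E[c_t\mid\cF_t]$, which equals $c_t$ if the objective is seen before the decision. Even a policy that re-solves for free at every step loses $LB=\sum_t\E[f(m_t)-f(c_t)]\ge0$ in expectation. We therefore measure only the \emph{excess loss}
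\[
EL(\pi)=\sum_{t=1}^Tg_{x_t}(m_t)+C\cdot\#\{\text{solver calls}\},
\qquad\text{for which}\qquad \E\, CL(\pi)=LB+\E\, EL(\pi).
\]
Our benchmark is a prophet who knows $X$ and all of $m_1,\dots,m_T$, and pays only to change its solution:
\[
\OPT=\min_{u_1,\dots,u_T\in X}\ \sum_{t=1}^Tg_{u_t}(m_t)+C\sum_{t=2}^T\ind\{u_t\ne u_{t-1}\}.
\]
A policy is \emph{black-box} if it learns about $X$ only through the solver, and each $x_t$ lies in the convex hull of the answers received so far.

\section{Theoretical Analysis}\label{sec:theory}
Change points split $[T]$ into $N$ periods. Their locations are arbitrary but fixed. Locations drawn independently of the data, such as a change with probability $\rho$ at each step, are covered by conditioning on them. The policy is told of a change point when it occurs and does not know $N$. The forecast may jump arbitrarily at a change point.

\begin{assumption}\label{ass:gauss}
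At the start of each period, the policy is given a positive semidefinite matrix $\Gamma$. Let $Z\sim\cN(0,\Gamma)$. For a known $\kappa\ge1$, whenever $t$ and $t+1$ lie in that period, almost surely
\[
\E\,\phi(Z)\le\E[\phi(m_{t+1}-m_t)\mid\cF_t]\le\E\,\phi(\sqrt\kappa Z)\qquad\text{for all convex }\phi:\RR^d\to\RR.
\]
\end{assumption}

\begin{assumption}\label{ass:width}
In every period, $\E\max_{x\in X}Z^\top x\le C$.
\end{assumption}

\Cref{ass:gauss} makes the forecast a martingale within a period. It holds for a Gaussian random walk with any covariance. It holds for centered, conditionally Gaussian increments whose covariance varies adaptively between $\Gamma$ and $\kappa\Gamma$. It also holds with a universal $\kappa$ for i.i.d.\ increments $Z+\Gamma^{1/2}Y$, where $Y$ is independent of $Z$, centered and $1$-subgaussian, because such a $Y$ is dominated in convex order by a constant multiple of a standard Gaussian \citep[Theorem~1.1]{vanhandel2025}.

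\Cref{ass:width} plays the role of bounded losses. It says that one increment $Z$ never makes a fresh solution worse by more than $C$ in expectation. If the left side is only bounded by a known $W>C$, one can run the policy with $W$ in place of $C$, which multiplies the bound below by $W/C$.

We can now state the main result. The policy $\PH$ is defined in \Cref{sec:method}.

\begin{theorem}\label{thm:main}
Under \Cref{ass:gauss,ass:width}, the black-box policy $\PH$ satisfies
\[
\E\,EL(\PH)\le K\,\E\,\OPT+K\,CN\log^3T,
\]
where $K\ge1$ depends only on $\kappa$.
\end{theorem}

The difficulty lies in rare events. Suppose that the forecast has a small chance of reaching a region where the current solution is disastrous. A blind policy must re-solve often to guard against this, while the prophet seems to pay only on the rare paths that get there. The proof shows that it pays a great deal on those paths. Convexity and Gaussian isoperimetry make a rare exit much less rare over a window that is longer by a constant factor. After the exit, the optimal solution keeps changing at finer time scales. As a result, if holding for $H$ steps loses about $\lambda C$ in expectation, with $\lambda\ge1$, then the prophet pays $\Omega(\lambda^{1/10}C)$ within $\cO(H)$ steps. Guarding against the event takes only $\mathrm{polylog}(\lambda)$ probes, so the prophet's cost covers them.

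Let $\pi'$ be any policy that does not see the future. We allow it to know $X$, to compute for free and to pay $C$ only when its solution changes. This includes the optimal policy $\pi^*$.

\begin{corollary}\label{cor:optimal}
Under \Cref{ass:gauss,ass:width}, every such $\pi'$ satisfies
\[
\E\,CL(\PH)-LB\le K\,(\E\,CL(\pi')-LB)+K\,CN\log^3T.
\]
\end{corollary}

In the model of \citet{ai2025}, $c_t$ is seen only after the decision, and its mean must be estimated. The next corollary treats the Gaussian version of this model and also lets the mean wander within a period.

\begin{corollary}\label{cor:noisy}
Suppose that $c_t=\mu_t+\cN(0,\Sigma_c)$ is seen after $x_t$ is chosen. At the announced start of each period, $\mu_t$ is drawn from $\cN(\bar\mu,\Sigma_0)$, and within a period $\mu_{t+1}=\mu_t+\cN(0,\Sigma_\mu)$. All draws are independent and all parameters are known. Assume that $\Sigma_c\succ0$, that the three covariances are diagonal in a common basis (automatic if $\Sigma_\mu=0$), and that \Cref{ass:width} holds for $Z\sim\cN(0,\Sigma_c+\Sigma_\mu)$. Then there are a black-box policy $\pi$ and a universal constant $K$ such that every $\pi'$ as above satisfies
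\[
\E\,CL(\pi)-LB\le K\,(\E\,CL(\pi')-LB)+K\,CN\log^4T.
\]
\end{corollary}

We next identify the value of the problem. With $Z$ as in the current period, define
\begin{equation}\label{eq:J}
J_t(s)=f(m_t)-\E_Zf(m_t+\sqrt s Z).
\end{equation}
This is the expected gap of $x(m_t)$ after $s$ Gaussian increments. Let $h_t$ be the solution of $h\,J_t(h)=C$, with $h_t=\infty$ if $J_t\equiv0$.

\begin{theorem}\label{thm:value}
Under \Cref{ass:gauss,ass:width}, for a constant $K$ that depends only on $\kappa$,
\[
\frac1K\sum_{t=1}^T\E\frac C{h_t}-K\,CN\log T\ \le\ \E\,\OPT\ \le\ K\sum_{t=1}^T\E\frac C{h_t}+K\,CN\log T.
\]
\end{theorem}

By \Cref{thm:main}, the same formula describes the excess loss of $\PH$ and of $\pi^*$, with $\log^3T$ in place of $\log T$. The optimal policy solves a dynamic program whose state includes the solution in use. The formula involves only the distribution of the forecast at each single time.

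Finally, we show that neither the additive term nor the Gaussian comparison can be dropped.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold for $N=1$ and all large $T$, even for policies that know the law of the forecast.
\begin{enumerate}
\item[(i)] There is a Gaussian random walk in dimension $\cO(\log T)$ on which every black-box policy $\pi$ fails in one of two ways, on a polytope satisfying \Cref{ass:width}. Either $\E\,EL(\pi)\ge cC\log T$ while $\E\,\OPT\le C$, or $\E\,EL(\pi)\ge CT^{1.4}$ while $\OPT\le CT$.
\item[(ii)] There is a random walk with i.i.d., symmetric and bounded increments of covariance $\Gamma$ on which every black-box policy has $\E\,EL(\pi)\ge cCT^{1/4}$, for some polytope that satisfies \Cref{ass:width} and has $\E\,\OPT\le2C$.
\end{enumerate}
\end{theorem}

\section{Methodology}\label{sec:method}
We call the numbers $1,2,4,\dots$ \emph{dyadic}. Rounding up, we take $\kappa\ge2$ and the parameter $T$ used by the policy to be dyadic. At the first step $t$ of each period, $\PH$ abandons what it was doing and runs $\textsc{Visit}(t,T,L_{\max})$, given in \Cref{algo:visit}. Here
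\[
\lambda_{\max}=2\sqrt\kappa\,T^{3/2},\qquad
\mathcal L(y)=\text{the least dyadic number}\ge\max\{32,\,8\ln\min(y,\lambda_{\max})\},
\]
and $L_{\max}=\mathcal L(\lambda_{\max})$.

\begin{algorithm}[!htbp]
\caption{$\textsc{Visit}(t,H,L)$, which serves the times $t,\dots,t+H-1$.}
\label{algo:visit}
\begin{algorithmic}
\STATE Call the solver to obtain $x=x(m_t)$. If $H=1$, use $x$ and return.
\STATE Draw independent $Z_1,\dots,Z_L\sim\cN(0,\Gamma)$ and set $q_j=m_t+\sqrt{4\kappa LH}\,Z_j$.
\STATE Call the solver on each $q_j$ and set $\hat\lambda=(H/C)\max_jq_j^\top(x-x(q_j))$.
\IF{$\hat\lambda\le1$}
\STATE Use $x$ at times $t,\dots,t+H-1$.
\ELSE
\STATE Run $\textsc{Visit}(t,H/2,\mathcal L(\hat\lambda))$.
\STATE At time $t+H/2$, run $\textsc{Visit}(t+H/2,H/2,\mathcal L(\hat\lambda))$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Probing.}
The level $L$ sets both the number of probes and the inflation of their variance. The inflation exposes events of probability $e^{-\Theta(L)}$, which a few plain simulations would miss. The repetition makes the test itself fail with probability $e^{-\Omega(L)}$.

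\paragraph{Choosing the level.}
Always using $L_{\max}$ would spend $\Theta(\log T)$ calls on every visit. Instead, a visit takes its level from the damage seen by its parent. The policy is thus cautious only after it has seen evidence of a large loss, and such evidence also implies that the prophet pays more.

\paragraph{Offline data.}
The policy needs $\Gamma$ only up to a constant factor. If the increments are i.i.d.\ $\cN(0,\Sigma)$, the empirical covariance $\hat\Sigma$ of $\cO(d+\log(1/\delta))$ past increments lies between $\Sigma/2$ and $2\Sigma$ with probability $1-\delta$ \citep[Section~4.7]{vershynin2018}. On that event, $\Gamma=\hat\Sigma/2$ satisfies \Cref{ass:gauss} with $\kappa=4$. No offline solves are needed.

\section{Conclusion and Discussion}
With announced change points, Gaussian-like forecast updates and a solve that costs at least one step of staleness, a black-box policy loses only a constant factor against a prophet, apart from polylogarithmically many solves per period. The constant in our proof is very large, and we report no experiments. The result therefore settles the order of the optimal loss, and does not show that the policy wins at practical scales.

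Several questions remain. What is the best constant? Where between $\log T$ and $\log^3T$ does the additive term lie? Can the guarantee survive change points that must be detected, or whose timing depends on the data? What can be achieved when the solver stops at a positive optimality gap?

\newpage
\appendix
\section{Omitted Proofs in \Cref{sec:theory}}

\subsection{Notation and Gaussian Estimates}
Replacing $X$ by $X/C$, we take $C=1$. We write $\lesssim$ for inequality up to a constant that depends only on $\kappa$.

The prophet's total cost is at least the sum of its optimal costs on the separate periods, and at most that sum plus $N$. It therefore suffices to prove \Cref{thm:main,thm:value} for one period, conditionally on the information at its start. We number its times $0,\dots,n-1$, where $n\le T$, and let $\OPT$ refer to this period. For the analysis only, we continue $m_t$ beyond time $n-1$ with independent $\cN(0,\Gamma)$ increments. We write $\E_t$ and $\PP_t$ for conditioning on $\cF_t$. Define
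\[
G_t(y)=g_{x(m_t)}(m_t+y),\qquad \lambda_t(H)=H\,J_t(H).
\]
The function $G_t$ is convex and nonnegative, $G_t(0)=0$, and $J_t(s)=\E_ZG_t(\sqrt sZ)$. We use three elementary facts.

First, convexity makes $J_t(s)/\sqrt s$ nondecreasing. Since $f(m+y)\ge f(m)+f(y)$, \Cref{ass:width} bounds this ratio by one. Hence
\begin{equation}\label{eq:scale}
J_t(s')\ge\sqrt{s'/s}\,J_t(s)\quad\text{for }s'\ge s,\qquad\qquad \lambda_t(H)\le H^{3/2}.
\end{equation}

Second, for finitely many numbers $a_s$ with $v=\sum_{s\ge t}a_s^2$, and for convex $\phi$ known at time $t$,
\begin{equation}\label{eq:sandwich}
\E_Z\phi(\sqrt vZ)\le\E_t\,\phi\Big(\sum_{s\ge t}a_s(m_{s+1}-m_s)\Big)\le\E_Z\phi(\sqrt{\kappa v}Z).
\end{equation}
To see this, apply \Cref{ass:gauss} to one increment at a time, starting from the last. Averaging a convex function over an independent Gaussian shift preserves convexity.

Third, the definition \eqref{eq:J} gives, for $s\ge t$ and $v>0$,
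\begin{equation}\label{eq:add}
\E_ZG_t(m_s-m_t+\sqrt vZ)=G_t(m_s-m_t)+J_s(v).
\end{equation}
By \eqref{eq:sandwich}, the left side has conditional mean at most $J_t(\kappa(s-t)+v)$ given $\cF_t$.

Let $\tail$ be the standard normal tail. For $r\ge0$, the formula $\tail(r)=(2\pi)^{-1/2}\int_0^\infty e^{-(r+u)^2/2}du$ shows that $e^{r^2/2}\tail(r)$ is decreasing and that $e^{-r^2}/3\le\tail(r)\le e^{-r^2/2}$. Part (i) of the next lemma is the inequality of \citet{landau1970}. We include its short derivation.

\begin{lemma}\label{lem:dilate}
Let $G:\RR^d\to[0,\infty)$ be convex with $G(0)=0$, and let $p_s(a)=\PP(G(\sqrt sZ)>a)$ for $a\ge0$.
\begin{enumerate}
\item[(i)] If $p_s(a)\le\tail(r)$ with $r>0$, then $p_{s/\alpha^2}(a)\le\tail(\alpha r)$ for all $\alpha\ge1$.
\item[(ii)] $p_s(a)\le(3p_{2ks}(a))^k$ for all $k\ge1$.
\item[(iii)] $\E\,G(\sqrt sZ)^2\le27\,(\E\,G(\sqrt{6s}Z))^2$.
\end{enumerate}
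\end{lemma}
\begin{proof}
(i) The closed convex set $A=\{y:G(\sqrt s\,\Gamma^{1/2}y)\le a\}$ has standard Gaussian measure at least $1-\tail(r)$. It contains the centered ball of radius $r$, since otherwise it would lie in a half-space of smaller measure. So $\alpha A=A+(\alpha-1)A$ contains the $(\alpha-1)r$-neighborhood of $A$. Gaussian isoperimetry \citep{sudakov1974,borell1975} states that the $u$-neighborhood of a set of measure at least $1-\tail(r)$ has measure at least $1-\tail(r+u)$. Thus the complement of $\alpha A$, whose measure is $p_{s/\alpha^2}(a)$, has measure at most $\tail(\alpha r)$.

(ii) This is trivial if $p_{2ks}(a)\ge1/3$. Otherwise write $p_{2ks}(a)=\tail(r)$ with $r\in(0,\infty]$. By (i), $p_s(a)\le e^{-kr^2}\le(3\tail(r))^k$.

(iii) Let $b=3\E\,G(\sqrt{6s}Z)$. Part (ii) and Markov's inequality give $p_s(a)\le(b/a)^3$. Hence $\int_0^\infty2a\,p_s(a)\,da\le3b^2$.
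\end{proof}

Fix $\beta=1/10$. The next lemma turns a large expected gap into a large gap at a later time, with a probability that decays only slowly in its size.

\begin{lemma}\label{lem:escape}
Condition on $\cF_t$. Let $S\ge1$ be an integer with $J=J_t(S)>0$. There is $a\ge J/4$ such that
\[
\PP_t\big(G_t(m_{t+320S}-m_t)>a\big)\ge c_1\Big(\frac J{4a}\Big)^\beta,\qquad c_1=\frac1{6000\kappa}.
\]
\end{lemma}
\begin{proof}
Use the notation of \Cref{lem:dilate} with $G=G_t$. Some $a\ge J/4$ has $p_S(a)\ge(J/4a)^2$, since otherwise $J=\int p_S\le J/2$. Part (ii) with $k=40$ gives $p:=p_{80S}(a)\ge\frac13(J/4a)^{1/20}$.

The convex set $\{G_t\le a\}$ has $0$ in its interior. Its gauge $\psi$ is finite, convex and positively homogeneous, and $\psi(y)>1$ exactly when $G_t(y)>a$. Put $Y=\psi(m_{t+320S}-m_t)$, $Y'=\psi(\sqrt{320S}Z)$ and $\mu=\E Y'$. Then $\PP(Y'>2)=p$, so $\mu>0$. By \eqref{eq:sandwich},
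\[
\E_t(Y-1)_+\ge\E(Y'-1)_+\ge\max\{\mu-1,p\}\ge p\mu/2.
\]
By \eqref{eq:sandwich} and \Cref{lem:dilate}(iii) applied to $\psi$, we have $\E_tY^2\le162\kappa\mu^2$. Cauchy--Schwarz now gives $\PP_t(Y>1)\ge p^2/(648\kappa)$, and $9\cdot648<6000$.
\end{proof}

\subsection{A Lower Bound on the Prophet's Cost}
Set
\[
w=80\kappa,\qquad D=2\cdot4^w,\qquad M=8\kappa D,\qquad R=640M,\qquad c_2=\frac{c_1}{4M}.
\]
Choose a dyadic $\nu$ with $c_2\nu^{1/40}\ge4\kappa(R+2)$, and then let
\[
B=\max\{2R\kappa\nu^2/c_2,\ (\kappa\nu M)^{3/2}\}.
\]
All these constants depend only on $\kappa$.

For dyadic $H$, call $(t,H)$ \emph{regular} if $\lambda_t(H)\ge1$ and $\lambda_t(MH)\le B$. A \emph{dyadic interval} is a set $I=[jH,(j+1)H)$ with $j\ge0$ an integer and $|I|=H$ dyadic. It is \emph{marked} if $(t,|I|)$ is regular for some $t\in I$, and $t_I$ is the first such $t$. We show that each marked interval costs the prophet a constant, and then that a large value of $\lambda_t(H)$ produces many marked intervals.

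\begin{lemma}\label{lem:marked}
The expected number of marked intervals $I$ with $t_I+D|I|<n$ is $\lesssim\E\,\OPT$.
\end{lemma}
\begin{proof}
Fix $I$, put $H=|I|$, and condition on $\cF_t$ on the event $\{t_I=t\}\in\cF_t$. Call $[t+H,t+DH]$ the \emph{window} of $I$.

\emph{Step 1: a loss that no fixed solution avoids.}
Let $\eta_i=2^{-i}$ for $1\le i<w$ and $\eta_w=2^{-(w-1)}$, so that $\sum_i\eta_i=1$. For $r\in\{0,\dots,H-1\}$, put $t_{i,r}=t+4^iH+r$ and $y_{i,r}=m_{t_{i,r}}-m_t$, and define
\[
Y_r=\sum_{i=1}^w\eta_iG_t(y_{i,r})-G_t\Big(\sum_{i=1}^w\eta_iy_{i,r}\Big)\ge0,\qquad Y=\sum_rY_r.
\]
For any $u\in X$, the function $g_u(m_t+\cdot)$ differs from $G_t$ by an affine function. It can thus replace $G_t$ without changing $Y_r$, and so $Y_r\le\sum_ig_u(m_{t_{i,r}})$. The times $t_{i,r}$ are distinct and lie in the window. Hence every fixed solution loses at least $Y$ there.

\emph{Step 2: this loss is large with constant probability.}
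In $\sum_i\eta_iy_{i,r}$, the first $4H+r$ increments have coefficient $1$. For $i\ge2$, the $3\cdot4^{i-1}H$ increments between $t_{i-1,r}$ and $t_{i,r}$ have coefficient $2^{-(i-1)}$. The squared coefficients sum to at most $5wH$. By \eqref{eq:sandwich}, the subtracted term in $Y_r$ has mean at most $J_t(S)$, where $S=5\kappa wH=(20\kappa)^2H$. For each of the $40\kappa$ indices $i>w/2$, we have $4^iH\ge S$, so \eqref{eq:sandwich} and \eqref{eq:scale} give
\[
\eta_i\,\E_tG_t(y_{i,r})\ge2^{-i}J_t(4^iH)\ge J_t(S)/(20\kappa).
\]
Therefore $\E_tY_r\ge J_t(S)\ge J_t(H)$, and $\E_tY\ge\lambda_t(H)\ge1$.

By \eqref{eq:sandwich} and \Cref{lem:dilate}(iii), $\E_tG_t(y_{i,r})^2\le27J_t(6\kappa DH)^2\le27(B/(MH))^2$. Minkowski's inequality gives $\E_tY^2\le B^2$. By the Paley--Zygmund inequality, $\PP_t(Y\ge1/2)\ge1/(4B^2)$.

\emph{Step 3: much finer scales are unlikely.}
Let $Q=\max\{4B^2,D\}$. Call $I$ \emph{disturbed} if $\lambda_s(H/Q)\ge1$ for some $s\in[t,t+DH]$. By \eqref{eq:scale}, this implies $J_s(H)\ge Q^{3/2}/H$. By \eqref{eq:add}, $J_s(H)$ is at most $\E_ZG_t(m_s-m_t+\sqrt HZ)$, which is a nonnegative submartingale in $s$. Its mean at $s=t+DH$ is at most $J_t((\kappa D+1)H)\le B/H$. Doob's inequality shows that $I$ is disturbed with probability at most $B/Q^{3/2}\le1/(8B^2)$. Call $I$ \emph{good} if $Y\ge1/2$ and $I$ is not disturbed. This has conditional probability at least $1/(8B^2)$.

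\emph{Step 4: good windows have bounded overlap.}
Suppose that a time $s$ lies in the windows of good intervals $I$ and $I'$ with $|I'|\le|I|/Q$. Then
\[
t_I\le s-|I|\le s-D|I'|\le t_{I'}\le s\le t_I+D|I|.
\]
Also $\lambda_{t_{I'}}(|I|/Q)\ge\lambda_{t_{I'}}(|I'|)\ge1$, so $I$ is disturbed, a contradiction. Thus the good intervals whose windows contain $s$ have at most $1+\log_2Q$ different lengths, with at most $D+1$ intervals of each length.

On a good window inside the period, the prophet either switches or loses at least $1/2$. The number of such windows is therefore at most $2(D+1)(1+\log_2Q)\OPT$. Taking expectations and using Step 3 finishes the proof.
\end{proof}

For dyadic $H$, define
\[
\Psi_t(H)=\sum_{\substack{I\text{ marked},\ |I|\le H\\ I\cap[t,t+RH]\ne\emptyset}}\Big(\frac{|I|}H\Big)^\beta.
\]

\begin{lemma}\label{lem:cascade}
On the event $\lambda_t(H)\ge1$, we have $\E_t\Psi_t(H)\ge(\lambda_t(H)/B)^\beta$.
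\end{lemma}
\begin{proof}
We use strong induction on $H$, for all $t$ at once. If $(t,H)$ is regular, then $\Psi_t(H)\ge1$ and $\lambda_t(H)\le B$, so the claim holds.

Otherwise $\Lambda:=\lambda_t(MH)>B$. By \eqref{eq:scale}, $(MH)^{3/2}>B$, and so $H\ge\kappa\nu$. In particular, this case does not arise at the base of the induction. As $\Lambda\ge\lambda_t(H)$, it suffices to show that $\E_t\Psi_t(H)\ge(\Lambda/B)^\beta$.

Apply \Cref{lem:escape} with $S=MH$, and put $t'=t+RH/2$ and $b=Ha$. Then $b\ge\Lambda/(4M)$, and $G_t(m_{t'}-m_t)>a$ with probability at least $p:=c_1(\Lambda/(4Mb))^\beta$. It follows that
\begin{equation}\label{eq:pb}
pb^\beta\ge c_2\Lambda^\beta,\qquad pb\ge c_2\Lambda\ge2R\kappa\nu^2.
\end{equation}
Let $h=H/\nu$. Let $\cG$ consist of the $R\kappa\nu/2$ times $t+jh/\kappa$ in $[t,t')$, which are integers. Let $\tau$ be the first $s\in\cG$ with $J_s(h)\ge a\nu^{-1/4}$, and let $\tau=t'$ if there is none.

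\emph{Case 1: $\PP_t(\tau<t')\ge p/2$.} Here the path may reach one state with a much larger value of $\lambda$. On $\{\tau<t'\}$, \eqref{eq:scale} and \eqref{eq:pb} give
\[
\lambda_\tau(H/2)\ge\frac H2\sqrt{\frac\nu2}\,a\nu^{-1/4}\ge\frac{b\nu^{1/4}}3\ge1.
\]
Since $[\tau,\tau+RH/2]\subset[t,t+RH]$, we have $\Psi_t(H)\ge2^{-\beta}\Psi_\tau(H/2)$. The induction hypothesis at time $\tau$ yields
\[
\E_t\Psi_t(H)\ge\frac p2\Big(\frac{b\nu^{1/4}}{6B}\Big)^\beta\ge\frac{c_2\nu^{1/40}}4\Big(\frac\Lambda B\Big)^\beta\ge\Big(\frac\Lambda B\Big)^\beta.
\]

\emph{Case 2: $\PP_t(\tau<t')<p/2$.} Here the gap builds up over many states. We have $\E_tG_t(m_\tau-m_t)\ge pa/2$. By \eqref{eq:sandwich} and \eqref{eq:add}, from $s\in\cG$ to $s+h/\kappa$ the process $G_t(m_s-m_t)$ grows by at most $J_s(h)$ in conditional mean. Summing up to $\tau$ and multiplying by $h$,
\[
\E_t\sum_{s\in\cG,\,s<\tau}\lambda_s(h)\ge\frac{pb}{2\nu}.
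\]
The terms with $\lambda_s(h)<1$ contribute at most $R\kappa\nu/2\le pb/(4\nu)$, by \eqref{eq:pb}. Every term is less than $b\nu^{-5/4}$, by the definition of $\tau$. Therefore
\[
\E_t\sum_{s\in\cG}\lambda_s(h)^\beta\,\ind\{\lambda_s(h)\ge1\}\ge\frac{pb}{4\nu}\big(b\nu^{-5/4}\big)^{\beta-1}=\frac{pb^\beta\nu^{1/8}}4.
\]
For $s\in\cG$, the interval $[s,s+Rh]$ lies in $[t,t+RH]$. A dyadic interval of length at most $h$ meets at most $\kappa(R+2)$ of these intervals. Hence $\kappa(R+2)\Psi_t(H)\ge\nu^{-\beta}\sum_{s\in\cG}\Psi_s(h)$. The induction hypothesis and \eqref{eq:pb} give
\[
\E_t\Psi_t(H)\ge\frac{c_2\nu^{1/8-1/10}}{4\kappa(R+2)}\Big(\frac\Lambda B\Big)^\beta\ge\Big(\frac\Lambda B\Big)^\beta.\qedhere
\]
\end{proof}

The weights in $\Psi$ let us sum over all scales without losing a logarithm.

\begin{lemma}\label{lem:charge}
Let $R'=R+D+1$. For each dyadic $H$, let $\cT_H$ be a fixed set of times $t\ge0$ with $t+R'H<n$, having at most $\ell_H\ge1$ points among any $H$ consecutive times. Then
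\[
\sum_H\frac1{\ell_H}\sum_{t\in\cT_H}\E\big[\lambda_t(H)^\beta\,\ind\{\lambda_t(H)\ge1\}\big]\lesssim\E\,\OPT.
\]
\end{lemma}
\begin{proof}
By \Cref{lem:cascade}, the left side is at most $B^\beta\,\E\sum_H\ell_H^{-1}\sum_{t\in\cT_H}\Psi_t(H)$. Every marked $I$ that appears here has $t_I+D|I|\le t+R'H<n$. For a given $H\ge|I|$, it appears for at most $(R+2)\ell_H$ values of $t$. Its total weight is thus at most $(R+2)\sum_{j\ge0}2^{-\beta j}$. Now apply \Cref{lem:marked}.
\end{proof}

\subsection{Proof of \Cref{thm:main}}
We count only visits that start, and losses that occur, before time $n$. Let $\mathcal S$ be the sum of the levels $L$ over all visits. It is bounded by a deterministic number. We bound the excess loss by $\mathcal S$, and then $\mathcal S$ by the prophet's cost.

\paragraph{The probes rarely underestimate.}
Consider a visit $(t,H,L)$, conditionally on everything before its probes are drawn. Define
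\[
U=H\,J_t(4\kappa H),\qquad V=H\,J_t(5\kappa H/2).
\]
By \eqref{eq:scale}, $V\le U\le\lambda_{\max}$. We claim that, for $H\ge2$,
\begin{equation}\label{eq:under}
\E(V-\hat\lambda)_+\le e^{-L/8}U.
\end{equation}
Use the notation of \Cref{lem:dilate} with $G=G_t$. Let $a^*$ be the least $a\ge0$ with $p_{4\kappa LH}(a)\le\tail(1)$. Each probe has gap at least $a^*$ with probability at least $\tail(1)$. Hence $\PP(\hat\lambda<Ha^*)\le(1-\tail(1))^L\le e^{-L/6}$.

For $a\ge a^*$, \Cref{lem:dilate}(i) gives $p_{4\kappa H}(a)=\tail(r)$ for some $r\in[\sqrt L,\infty]$. A second application gives
\[
p_{5\kappa H/2}(a)\le\tail\big(\sqrt{8/5}\,r\big)\le e^{-0.3r^2}\tail(r)\le e^{-0.3L}p_{4\kappa H}(a).
\]
Integrating over $a$ shows that $V\le Ha^*+e^{-0.3L}U$. So the left side of \eqref{eq:under} is at most $(e^{-L/6}+e^{-0.3L})U$, which proves the claim because $L\ge32$.

\paragraph{The optimization loss.}
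We show by induction on $H$ that, conditionally on the start of a visit $(t,H,L)$,
\begin{equation}\label{eq:loss}
\E[\text{sum of the gaps during the visit}]\le\E[\text{number of visits in its recursion tree}]+e^{-L/8}U.
\end{equation}
For $H=1$ the gap is zero. For $H\ge2$, condition also on the probes, which are independent of the future forecasts.

If $\hat\lambda\le1$, the policy holds $x(m_t)$. By \eqref{eq:sandwich}, the expected sum of the gaps is at most $HJ_t(\kappa H)\le V\le1+(V-\hat\lambda)_+$.

If $\hat\lambda>1$, the two children have level $L'=\mathcal L(\hat\lambda)$. By \eqref{eq:add}, their values of $U$ have expected sum at most
\[
\tfrac H2J_t(2\kappa H)+\tfrac H2\E_tJ_{t+H/2}(2\kappa H)\le V.
\]
By induction, the expected sum of the gaps is at most the expected number of proper descendants plus $e^{-L'/8}V$. Moreover,
\[
e^{-L'/8}V\le\frac V{\min(\hat\lambda,\lambda_{\max})}\le1+(V-\hat\lambda)_+.
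\]
In both cases the term $1$ accounts for the visit itself. Averaging over the probes and using \eqref{eq:under} proves \eqref{eq:loss}.

At the root, $e^{-L_{\max}/8}U\le1$. A visit makes at most $L+1$ solver calls, and $L\ge32$. We conclude that $\E\,EL(\PH)\le2\,\E\,\mathcal S$.

\paragraph{The number of solver calls.}
The sum $\mathcal S$ equals $L_{\max}$ plus the sum, over all visits, of the levels of their children. Call a visit $(t,H,L)$ \emph{late} if $t+4\kappa R'L_{\max}H\ge n$. Since $t$ is a multiple of $H$, at most $4\kappa R'L_{\max}$ visits of each length are late. Their children contribute $\lesssim L_{\max}^2\log T\lesssim\log^3T$ in total.

For any other visit with $H\ge2$, the levels of its children sum to at most
\[
2\max\{32,16\ln\hat\lambda\}\,\ind\{\hat\lambda>1\}\le100\ln(1+\hat\lambda).
\]
Put $\lambda=\lambda_t(4\kappa LH)$. Bounding the maximum over the probes by their sum gives $\E\hat\lambda\le LHJ_t(4\kappa LH)=\lambda/(4\kappa)\le\lambda/8$. By Jensen's inequality, the children contribute at most $z=100\ln(1+\lambda/8)$ in conditional mean. If $z>L/2\ge16$, then $\lambda>1$ and $z\le4z^3/L^2\lesssim\lambda^\beta/L^2$. Thus, for a universal constant $c_3$, we always have
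\[
z\le\frac L2+\frac{c_3}{L^2}\,\lambda^\beta\,\ind\{\lambda\ge1\}.
\]

Sum this over the visits that are not late. The first terms add up to at most $\mathcal S/2$. For the second terms, fix $L$ and enlarge the sum to all dyadic $H$ and all multiples $t$ of $H$ with $t+4\kappa R'LH<n$. \Cref{lem:charge}, at the scales $4\kappa LH$ and with $\ell=4\kappa L$, shows that its expectation is $\lesssim L^{-1}\E\,\OPT$. These bounds are summable over dyadic $L$. Hence
\[
\E\,\mathcal S-\tfrac12\E\,\mathcal S\lesssim\E\,\OPT+\log^3T,
\]
which finishes the proof.\qed

\subsection{Proof of \Cref{cor:optimal}}
The solutions of $\pi'$ form one of the sequences available to the prophet. Since $\pi'$ does not see the future, $\E[c_t^\top x_t]=\E[m_t^\top x_t]$. Hence $\E\,CL(\pi')-LB\ge\E\,\OPT$, and \Cref{thm:main} applies.\qed

\subsection{Proof of \Cref{cor:noisy}}
Choose coordinates in which $\Sigma_c$ is the identity and $\Sigma_0,\Sigma_\mu$ are diagonal. The forecast is given by the Kalman filter, coordinate by coordinate. Fix a coordinate, with entry $q$ in $\Sigma_\mu$. Let $v_a$ be the conditional variance of that coordinate of $\mu_t$ at age $a$, that is, after $a$ observations in the period. Then $v_{a+1}=q+v_a/(1+v_a)$. The next forecast increment is a centered Gaussian, independent of the past, with variance $\gamma_a=v_a^2/(1+v_a)$. For $a\ge1$ we have $\gamma_a\le v_a\le1+q$.

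We claim that $v_b/2\le v_a\le2v_b$ whenever $1\le a\le b\le2a$. The map $v_a\mapsto v_{a+1}$ is increasing and $1$-Lipschitz. If $v_1\ge v_0$, the sequence is therefore nonnegative, nondecreasing and concave, which gives the claim. Otherwise the same argument applies to $y_a=1/v_a$, whose update $y\mapsto(1+y)/(1+q(1+y))$ is also increasing and $1$-Lipschitz. It follows that $\gamma_a/4\le\gamma_b\le4\gamma_a$.

Cut each period at the ages $1,2,4,\dots$. On the piece that starts at age $a\ge1$, let $\Gamma$ be one quarter of the covariance of the increment at age $a$. On the single step of age zero, let $\Gamma=0$. \Cref{ass:gauss} holds with $\kappa=16$, and \Cref{ass:width} holds because $\Gamma\preceq\Sigma_c+\Sigma_\mu$. There are at most $N(2+\log_2T)$ pieces, so \Cref{cor:optimal} gives the result.\qed

\subsection{Proof of \Cref{thm:value}}
By \eqref{eq:scale}, $h_t$ is well defined and at least one, and $\lambda_t(H)\ge1$ exactly when $H\ge h_t$. Hence
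\[
\sum_{t<n}\frac1{h_t}\le2\sum_{H\text{ dyadic}}\frac1H\sum_{t<n}\ind\{\lambda_t(H)\ge1\}.
\]
By \Cref{lem:charge} with $\ell_H=H$, the pairs with $t+R'H<n$ contribute $\lesssim\E\,\OPT$ in expectation. The others contribute at most $2\sum_H\min(n,R'H)/H\lesssim\log T$. This proves the lower bound.

For the upper bound, extend the dyadic intervals to negative times and shift them all by an independent uniform element of $\{0,\dots,T-1\}$. Start from the intervals of length $T$ that meet $[0,n)$, of which there are at most two. Halve an interval $[t,t+H)$ with $H\ge2$ if $t<0$ or $\lambda_t(\kappa H)\ge1$. Discard halves that miss $[0,n)$, and repeat. On each final interval $[t,t+H)$, use $x(m_t)$.

Given the shift, whether an interval is final is known at its left endpoint. Its conditional expected loss is zero if $H=1$, and at most $HJ_t(\kappa H)\le1$ otherwise. So $\E\,\OPT$ is at most twice the expected number of final intervals. That number is at most two plus the number of halvings. At most $\log_2T$ halvings have $t<0$. A given $t\ge0$ is a left endpoint at length $H$ with probability $1/H$. The expected number of the other halvings is therefore at most
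\[
\sum_{t<n}\sum_{H\text{ dyadic}}\frac{\PP(\kappa H\ge h_t)}H\le2\kappa\sum_{t<n}\E\frac1{h_t},
\]
which finishes the proof.\qed

\subsection{Proof of \Cref{thm:lower}}
We keep $C=1$ and return to the times $1,\dots,T$. Note that $\OPT\le T$ always. Both parts hide one vertex behind a decoy.

\paragraph{The instances.}
Let $m_t=(1,y_t)\in\RR^{1+d}$, where $y_t$ is a random walk with $y_1=0$. Let $P\subset\RR^d$ be a polytope that contains the centered ball of radius $2$ and lies in the one of radius $3$. For $\sigma>0$, $\varrho>r>0$ and $\theta\in\RR^d$, define
\[
X_0=\sigma\conv\big(\{0\}\cup(\{\varrho\}\times P)\big),\qquad X_\theta=\conv\big(X_0\cup\{\sigma(r,\theta)\}\big).
\]
The solver for $X_\theta$ answers as the solver for $X_0$ does, unless the new point is strictly better than all of $X_0$. A query $(q_0,z)$ can receive different answers only if
\begin{equation}\label{eq:expose}
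|\theta^\top z|>(r/\varrho)\|z\|.
\end{equation}
Indeed, suppose that \eqref{eq:expose} fails. To beat the point $0$, the new point needs $q_0r+\theta^\top z<0$, so $q_0<\|z\|/\varrho$. To beat the rest of $X_0$, it needs $q_0r+\theta^\top z<q_0\varrho-2\|z\|$, so $q_0(\varrho-r)>\|z\|$. These conditions are incompatible.

When $\|y_t\|\le\varrho/3$, the point $0$ is optimal in $X_0$. Every point of $X_0$ then has gap at least $-\sigma(r+\theta^\top y_t)$ in $X_\theta$.

Suppose that the policy makes at most $k$ calls in expectation on $X_0$. Take $100k$ disjoint segments of $[T]$, each of length $\ell=\lfloor T/(100k)\rfloor$. One of them, $I=[a,a+\ell)$, contains a call with probability at most $0.01$. Let $\mathcal E$ be the event that the run on $X_0$ makes at most $10k$ calls, and none in $I$. Then $\PP(\mathcal E)\ge0.89$. Let $z_1,\dots,z_{10k}$ be the $z$-parts of its first queries before time $a$, padded with zeros. They are independent of the increments from time $a$ on. Run the policy on $X_\theta$ with the same forecasts and the same randomness. If $\mathcal E$ holds and no $z_j$ satisfies \eqref{eq:expose}, the two runs agree until the end of $I$. The policy then uses points of $X_0$ throughout $I$.

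\paragraph{Part (i).}
Let the increments of $y_t$ be standard Gaussian, and take
\[
d=\lceil2\ln T\rceil,\quad r=\sqrt T,\quad\varrho=12\sqrt{dT},\quad\sigma=\frac1{3\sqrt d},\quad k=\lfloor c'\ln T\rfloor,
\]
where $c'>0$ is a small constant. \Cref{ass:width} holds for $X_0$, and for $X_\theta$ if $\|\theta\|\le2$. Gaussian concentration gives $\PP(\max_t\|y_t\|>\varrho/3)\le Te^{-9d/2}\le1/T$. So $\E\,\OPT\le1$ on $X_0$, and the first alternative holds if the policy makes more than $k$ calls there in expectation. Assume that it does not.

Let $\Delta$ be the average of $y_t$ over $I$. Let $\Pi$ be the projection onto the orthogonal complement of the $z_j$, whose rank is at least $d/2$. The vector $\Delta-y_a$ is a centered isotropic Gaussian with variance at least $\ell/4$ per coordinate, independent of $(\Pi,y_a)$. Shifting a centered Gaussian can only lower the probability of a centered ball \citep{anderson1955}. Hence $\|\Pi\Delta\|\ge\sqrt{d\ell}/4$ with probability tending to one. With probability at least $1/2$, this bound, the event $\mathcal E$ and the bound $\max_t\|y_t\|\le\varrho/3$ all hold. Fix such an outcome.

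Draw $\theta\sim\cN(0,I_d/d)$ independently. Each $z_j$ violates \eqref{eq:expose} with probability at least $\PP(|\cN(0,1)|\le1/12)\ge1/16$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \citep{sidak1967}. By symmetry, with probability at least $16^{-10k}/2$, no $z_j$ satisfies \eqref{eq:expose} and also $\theta^\top(\Delta-\Pi\Delta)\le0$. This event is independent of $\Pi\theta$, and
\[
\PP\big(\theta^\top\Pi\Delta\le-2r\big)\ge\tail\big(8\sqrt{T/\ell}\big)\ge e^{-\cO(k)}.
\]
When both events occur, the policy loses at least $\sigma\ell r$ during $I$. Since $\PP(\|\theta\|>2)\le e^{-d/2}\le1/T$, some $\theta$ with $\|\theta\|\le2$ has expected loss at least $\frac12(e^{-\cO(k)}-1/T)\sigma\ell\sqrt T$. For small $c'$ and large $T$, this exceeds $T^{1.4}$.

\paragraph{Part (ii).}
Let the increments of $y_t$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that their covariance is $I_d/d$. Take
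\[
k=\lfloor T^{1/4}\rfloor,\quad d=10^5kT,\quad r=\tfrac12,\quad\varrho=6\sqrt T,\quad\sigma=\tfrac13,\quad\theta\in\{e_1,\dots,e_d\}.
\]
\Cref{ass:width} holds for all these instances. The martingale $\|y_t\|^2-(t-1)$ has variance at most $2T^2/d\le T$. Kolmogorov's inequality gives $\PP(\max_t\|y_t\|>\varrho/3)\le1/T$. Outside that event, the prophet can stay optimal in $X_0$ without switching, and in $X_{e_j}$ by switching only when coordinate $j$ moves. So $\E\,\OPT\le1+T/d\le2$ on every instance. We may again assume at most $k$ expected calls on $X_0$.

A query satisfies \eqref{eq:expose} for at most $(\varrho/r)^2=144T$ of the vectors $e_j$. Let $F$ consist of these indices $j$ for $z_1,\dots,z_{10k}$, together with the support of $y_a$. Then $|F|\le0.015d$. Consider one of the first $\lfloor\ell/2\rfloor$ increments in $I$. With probability at least $\frac12-0.11-0.015-T/d-1/T\ge\frac14$, all of the following hold: the event $\mathcal E$; the bound $\max_t\|y_t\|\le\varrho/3$; and this increment equals $-e_j$ for some $j\notin F$ that no other increment in $I$ touches.

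In that case, on $X_{e_j}$ the policy loses at least $1/6$ at each of at least $\ell/2$ steps. Different increments give different indices $j$. Averaged over $j\in[d]$, the expected loss is thus at least
\[
\frac1d\cdot\frac{\lfloor\ell/2\rfloor}4\cdot\frac\ell{12}=\Omega\Big(\frac T{k^3}\Big)=\Omega(T^{1/4}),
\]
which finishes the proof.\qed

\end{document}
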